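# On Dependency Graphs as Overidentifying Restrictions: Efficiency Bounds for Causal Inference with Locally Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference from a time series, a map or a network often assumes a dependency graph: sets of units with no edge between them are independent. The assumption is normally used only to justify standard errors. This paper shows that it can also change the efficient point estimator. We study the average treatment effect under unconfoundedness and overlap, with bounded outcomes and bounded degrees, when local distributions are determined by finitely many nearby covariate values. Suppose that the graph can be cut into bounded blocks by a local rule and that local densities are bounded away from zero and infinity. We derive the exact local asymptotic minimax variance and construct a feasible estimator that attains it. In this setting, the usual doubly robust estimator is efficient at every distribution if and only if a vanishing fraction of units have two non-adjacent neighbors. Otherwise its variance can exceed the bound by an arbitrary factor. The same bound holds in the model of all strictly stationary $m$-dependent series, at finite-valued processes generated by finite-valued shocks through a positive kernel.

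## 1 Introduction

Treatment effects are increasingly estimated from a single time series, map or network. The usual practice is to keep the point estimator designed for independent data and to change the standard error. A common justification is a *dependency graph*, under which sets of units with no edge between them are independent. Examples include $m$-dependence in time series (Hoeffding and Robbins, 1948) and local dependence in networks (Aronow and Samii, 2017; Ogburn et al., 2024; Emmenegger et al., 2025). The assumption typically appears among the regularity conditions for a central limit theorem.

With independent data there is good reason not to look for a better estimator. Using the framework of Chen and Santos (2018), Chen and Xie (2025) show that unconfoundedness leaves the distribution of observables unrestricted. All regular, asymptotically linear estimators therefore agree to first order. They also note that the regularity condition needed for root-$n$ estimation leaves the tangent space unchanged, and they propose dependent data as the next case to study.

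We show that the conclusion changes under a dependency graph. Suppose a unit has two neighbors that are not adjacent to each other. They are independent, so the product of their centered observations has mean zero. That product can nevertheless predict the unit between them, which makes it a useful control variate. The question is how much can be gained from all restrictions of this kind, and whether anything more can be gained.

Our first result answers this question for bounded-degree graphs that a local rule can cut into bounded blocks, such as lattices in any dimension. We assume bounded outcomes and local densities bounded away from zero and infinity. Local distributions may depend on covariates within an unknown finite radius. The local minimax variance is the variance left in the doubly robust score after projecting out local products of centered functions of independent sets. A single feasible estimator attains it (Theorem 1).

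Our second result identifies, among these graphs, those on which the usual estimator is always efficient. They are essentially the disjoint unions of cliques, which correspond to cluster sampling. On every other such graph the loss can be arbitrarily large, even in a randomized experiment (Theorem 2).

Our third result concerns strictly stationary $m$-dependent series. A lower bound is harder here, because a least favorable submodel must satisfy infinitely many nonlinear restrictions while remaining stationary and nonnegative. We construct such submodels near finite-valued processes driven by finite-valued shocks through a positive kernel, and obtain the same bound (Theorem 3).

Earlier efficiency results impose other structures. Hahn (1998) treats independent units, and Park and Kang (2022) treat independent clusters. Greenwood and Wefelmeyer (1995, 1999) study empirical averages under Markov and Gibbs dependence, which restrict conditional rather than marginal independence. Hansen (1985), Carrasco and Florens (2014) and a recent preprint (arXiv:2612.30007) study moment restrictions on time series. Guo, Wang and Xu (2026) obtain gains by adding moment conditions to local projections. Here the overidentification comes from the dependence assumption itself. To our knowledge, no efficiency bound was previously available for a single large sample with a connected dependency graph and unrestricted local distributions.

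On a fixed finite graph, our model is the marginal independence model that Drton and Richardson (2008) parametrize by connected sets. See also Evans (2018) and Nabi, Guo and Liu (2026). Lemma 2 is a version of that parametrization for general sample spaces, written as a polymer expansion in the style of Scott and Sokal (2005). The proof of Theorem 3 draws on Hankel realizations (Fliess, 1974) and operator representations of $m$-dependent processes (de Valk, 1993).

Section 2 introduces the model and its restrictions. Sections 3, 4 and 5 present the three results, and Section 6 concludes. Proofs are in the Appendix.

## 2 Setup: Dependency graphs and over-identification

**Units and covariates.** Units $1,\dots,n$ are the vertices of a known graph $G_n$ with degrees at most $\Delta$. The graph and covariates are held fixed, so all probabilities are conditional on them. Let $N(i,k)$ be the ball of radius $k$ around unit $i$. Two sets of units are *separated* if they are disjoint and no edge joins them.

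Unit $i$ supplies an observation $W_i$ in a Euclidean Borel set $\mathcal W$. A law is *$G_n$-dependent* if $W_A$ and $W_{A'}$ are independent whenever $A$ and $A'$ are separated.

A network is observed once, so some replication across units is needed. Code each unit's covariates as a binary sequence. A *$k$-isomorphism* from $i$ to $j$ is an isomorphism of the graphs induced on $N(i,k)$ and $N(j,k)$ that sends $i$ to $j$ and preserves the first $k$ digits of every unit's covariates. Units so related have the same *$k$-type*. There are finitely many $k$-types.

**Definition 1.** A law is *$r$-homogeneous* if, for all $k\ge0$, every $(k+r)$-isomorphism from $i$ to $j$ carries the law of $W_{N(i,k)}$ to that of $W_{N(j,k)}$. The model $\mathbf P_n(r)$ consists of all $G_n$-dependent, $r$-homogeneous laws.

Thus groups of units with the same surroundings have the same distribution. The researcher does not know $r$.

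**Structural and statistical model.** Let $D_i\in\{0,1\}$ be the treatment and $Y_i(0),Y_i(1)\in[-1,1]$ the potential outcomes. We observe $W_i=(D_i,Y_i)$ with $Y_i=Y_i(D_i)$. The structural assumptions are:

1. Unconfoundedness: $(Y_i(0),Y_i(1))\perp D_i$ for each $i$.
2. Overlap: $e_i=\mathbb P(D_i=1)\in[\underline e,1-\underline e]$, where $0<\underline e<1/2$.
3. Local dependence: the law of the triples $(Y_i(0),Y_i(1),D_i)$ is $G_n$-dependent and $r$-homogeneous.

**Lemma 1.** *The statistical model induced by these assumptions consists of all laws in $\mathbf P_n(r)$ that satisfy overlap.*

**Parameter of interest.** For a bounded vector function $h$ and a twice continuously differentiable $F$, define
$$
\tau(Q)=\frac1n\sum_i F\big(\mathbb E_Qh(W_i)\big),\qquad
\psi_i=\nabla F\big(\mathbb E_Qh(W_i)\big)^\top\big(h(W_i)-\mathbb E_Qh(W_i)\big).
$$
This includes the population mean. The average treatment effect (ATE) is obtained with $h=(D,DY,(1-D)Y)$ and $F(e,a,b)=a/e-b/(1-e)$, extended smoothly outside the overlap region. In that case $\psi_i$ is the doubly robust score
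$$
\psi_i=\frac{D_i(Y_i-\mu_i(1))}{e_i}-\frac{(1-D_i)(Y_i-\mu_i(0))}{1-e_i},\qquad \mu_i(d)=\mathbb E[Y_i\mid D_i=d].
$$
For the ATE, we add overlap to every model below and assume that the true law satisfies it strictly. The laws used in our lower bounds then satisfy it as well.

**Restrictions implied by the graph.** For a set of units $B$, let $\mathcal R(B)$ be the closed linear span in $L^2(P)$ of the products
$$
f(W_A)\,f'(W_{A'}),
$$
where $A,A'\subset B$ are separated and $f,f'$ are bounded with mean zero. As in Chen and Santos (2018), the tangent space is the closed span of the scores of paths within the model.

**Lemma 2.** *Let $B$ be a finite graph and $P$ a $B$-dependent law. Suppose its density $p$ with respect to the product $\nu$ of its marginals is bounded away from zero and infinity. In the model of all $B$-dependent laws, the tangent space at $P$ is the orthogonal complement of $\mathcal R(B)$ in $L_0^2(P)$. It is also the closed span of the functions*
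$$
\sigma_I(w_I)\,p_{B\setminus I}(w_{B\setminus I})/p(w),\tag{1}
$$
*where $I$ is nonempty and connected, $p_{B\setminus I}$ is a marginal density, and $\sigma_I$ is bounded with $\nu$-integral zero in each coordinate. Every finite sum of these functions is the score of a submodel whose density is a polynomial in the parameter with bounded coefficients.*

**A three-unit demonstration.** Take the path $j-i-l$. Let $Y_j$ and $Y_l$ be independent fair signs, and let $Y_i=Y_jY_l$. The graph implies $\operatorname{Cov}(Y_j,Y_l)=0$, so the centered product is a valid control variate. It removes all the noise in $Y_i$.

If the edge $j-l$ is added, the restriction disappears. If the three units are independent, the restriction holds but is uncorrelated with every sum of unit-level functions. This is why it plays no role in efficiency theory for independent or clustered data.

## 3 The efficiency bound under a dependency graph

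**Assumption 1 (Local cuts).** For each $\eta>0$ there are integers $b,\ell$ and a rule that assigns each unit a number in $\{0,1,\dots,b\}$ as a function of its $\ell$-type. For all large $n$, the set $S$ of units numbered zero has at most $\eta n$ elements, and the units within each connected component of $G_n\setminus S$ receive distinct numbers. These components are called *blocks*.

For a time series, join dates at most $m$ apart and include the binary digits of the date among the covariates, least significant first. The rule cuts dates with $t \bmod 2^\ell<m$ and numbers the others by $t\bmod 2^\ell$. The same construction works on lattices. For bounded-degree planar graphs and other hyperfinite families, see the local partitioning algorithms of Hassidim et al. (2009), which use random labels. The assumption excludes expanders.

**Assumption 2 (True law).** The true laws $P_n$ belong to $\mathbf P_n(r_0)$ for some $r_0$, and Definition 1 also holds between units from different $n$. For every finite set $A$, the density of $W_A$ with respect to the product of its marginals is bounded away from zero and infinity. The bounds may depend on $A$.

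The dependence between neighbors need not be weak. Define
$$
V_0=\limsup_n \frac1n\operatorname{Var}_{P_n}\Big(\sum_i\psi_i\Big),\qquad
V=\lim_{k\to\infty}\limsup_n\ \inf\ \frac1n\operatorname{Var}_{P_n}\Big(\sum_i(\psi_i-\rho_i)\Big),\tag{2}
$$
where the infimum is over $\rho_i\in\mathcal R(N(i,k))$ with $|\rho_i|\le k$. The first quantity is the variance of the usual estimator. The second is what remains after all local restrictions are used.

We measure closeness of laws by the average total variation distance between local distributions:
$$
d_n(P,Q)=\sum_{k\ge0}2^{-k}\,\frac1n\sum_i \mathrm{TV}\big(P_{N(i,k)},Q_{N(i,k)}\big).
$$

To construct the estimator, fix nested finite partitions of $\mathcal W$ that generate its Borel sets. For a tuning integer $s$, proceed as follows.

1. Group units by $2s$-type. Identify each ball with a representative of its type through a fixed isomorphism. A bar denotes an average over units of the same type.
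2. Compute $\hat\tau_0=n^{-1}\sum_iF(\bar h_i)$ and $\hat\psi_i=\nabla F(\bar h_i)^\top(h(W_i)-\bar h_i)$.
3. Form a vector $\hat Z_i$ with a separate group of coordinates for each possible type. In the group for the type of $i$, its entries are $(f-\bar f)(f'-\bar f')$. Here $A,A'$ range over separated subsets of $N(i,s)$, and $f,f'$ range over indicators of product cells of the $s$th partition for $W_A,W_{A'}$. All other entries are zero. Let $d_s$ be the length of this vector.
4. With sums over pairs $i,j$ at distance at most $2s+1$, compute $\hat\Omega=n^{-1}\sum\hat Z_i\hat Z_j^\top$ and $\hat\gamma=n^{-1}\sum\hat Z_i\hat\psi_j$.

Let $\hat\Omega_+$ be the positive semidefinite part of $\hat\Omega$, and put $\lambda_s=1/(s(d_s+1))$. The estimator is
$$
\hat\tau=\hat\tau_0-\hat\beta^\top\frac1n\sum_i\hat Z_i,\qquad \hat\beta=(\hat\Omega_++\lambda_sI)^{-1}\hat\gamma.\tag{3}
$$

**Theorem 1.** *There is a sequence $s_n\to\infty$, depending only on $\Delta$, $h$, $F$ and the partitions, for which the following hold.*

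*(i) For any graphs with degrees at most $\Delta$ and every $r$,*
$$
\limsup_n\sup_{Q\in\mathbf P_n(r)}\Big\{n\,\mathbb E_Q(\hat\tau-\tau(Q))^2-\frac1n\operatorname{Var}_Q\Big(\sum_i\psi_i\Big)\Big\}\le0 .
$$

*(ii) Under Assumptions 1 and 2,*
$$
\lim_{\delta\downarrow0}\ \sup_r\ \limsup_n\ \inf_{\tilde\tau}\ \sup_{\substack{Q\in\mathbf P_n(r)\\ d_n(P_n,Q)\le\delta}} n\,\mathbb E_Q(\tilde\tau-\tau(Q))^2=V,\tag{4}
$$
*where the infimum is over all estimators. The equality also holds with the infimum removed and $\tilde\tau=\hat\tau$.*

Thus the products in (2) exhaust the information in the dependency graph. The estimator needs no knowledge of $P_n$, of $r$, or of the cutting rule. By part (i), it is asymptotically no worse than the usual estimator even when Assumption 1 fails.

The proof also shows how to compute the bound. Project $\sum_{i\in B}\psi_i$ off $\mathcal R(B)$ in each block $B$, add the residual variances and divide by $n$. Taking the upper limit in $n$ and then letting $\eta\to0$ gives $V$.

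## 4 Efficiency gains

An *open triad* is a unit, its center, together with two neighbors that are not adjacent. Let $o_n$ be the fraction of units that are centers of open triads. A graph has no open triads exactly when it is a disjoint union of cliques.

**Theorem 2.** *Let $\tau$ be the ATE and let Assumption 1 hold.*

*(i) If $o_n\to0$, then $V=V_0$ for all laws satisfying Assumption 2.*

*(ii) If $\limsup_n o_n>0$, then for every $\varepsilon>0$ there are laws satisfying Assumption 2 with $V_0>0$ and $V\le\varepsilon V_0$. Under these laws, treatments are assigned by independent fair coins.*

*(iii) Suppose the data are generated by independent shocks, each affecting only the units in one clique. If $\sum_i\psi_i$ is a sum of functions of single shocks, then $V=V_0$.*

Part (i) extends the efficiency conclusion for independent data to cluster sampling. Part (ii) shows that, under Assumption 1, it extends no further. Part (iii) locates the source of the gains: they require interactions between shocks, and are absent when the score is additive in the shocks.

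The gains rely on the graph being correct. If it omits real dependence, the control variates can have nonzero means and bias the estimator.

## 5 Stationary time series

The lower bound in Theorem 1 uses laws whose local distributions vary with the covariates, possibly over a long range. For a time series, this allows seasonality with a long period. A researcher who assumes strict stationarity has a smaller model and might hope for a smaller bound.

Fix $m\ge1$ and join dates at most $m$ apart. Let $\mathbf P_{\mathrm S}$ be the set of all strictly stationary $m$-dependent laws. We suppose that the true law has the following structure, which is not imposed on the other laws in the model.

**Assumption 3 (Finite shocks).** The set $\mathcal W$ is finite. There are independent, identically distributed, finite-valued shocks $U_t$. Given the shocks, the $W_t$ are independent, with probabilities $K(w\mid U_{t-m},\dots,U_t)>0$.

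**Theorem 3.** *Under Assumption 3,*
$$
\lim_{\delta\downarrow0}\ \liminf_n\ \inf_{\tilde\tau}\ \sup_{\substack{Q\in\mathbf P_{\mathrm S}\\ d_n(P,Q)\le\delta}}n\,\mathbb E_Q(\tilde\tau-\tau(Q))^2=V,
$$
*and the same holds with $\limsup_n$. The estimator (3), with the digits of the date as covariates, attains this bound. Moreover, $V$ is the infimum of the long-run variance of $\psi_t-\rho_t$, where $\rho_t$ is the time shift of a finite sum of products of centered functions on separated finite sets.*

The gains are unbounded in this class too. Let $m=1$, let $U_t$ be fair signs, and assign treatment by fair coins. For $0<\kappa<1$, put
$$
Y_t(1)=-Y_t(0)=(U_{t-1}U_t+\kappa U_t)/2 .
$$
Then $\psi_t=U_{t-1}U_t+\kappa U_t$ and $V_0=1+\kappa^2$. Each $W_t$ reveals $(U_{t-1},U_t)$. Hence $U_{t-1}U_t$ is a product of centered functions of $W_{t-1}$ and $W_{t+1}$, and $V\le\kappa^2$.

To meet Assumption 3, replace each observation by a uniform draw from $\mathcal W$ with small probability. The long-run variances with and without this control variate, recentered, are continuous in that probability. So $V/V_0$ can be made arbitrarily small.

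## 6 Conclusion

A dependency graph restricts the distribution of observables, and an efficiency analysis must take those restrictions into account. Under our assumptions they are irrelevant for independent and clustered data. With a nonvanishing share of open triads, they can remove almost all the variance of the doubly robust estimator. Formula (2) gives exactly what remains.

Our bounds are minimax over small neighborhoods of the true law, and we do not prove a convolution theorem at a single law. The exact bound on expanders remains open, as does the stationary case with continuous shocks. The estimator is an asymptotic construction, and choosing its control variates in samples of moderate size needs separate study.

## Appendix: Technical proofs

Constants $C$ may change from line to line. We use two standard facts.

First, suppose the $\zeta_i$ are mean-zero functions of $W_{N(i,k)}$, bounded by one, under a $G_n$-dependent law. Then for every set of units $A$,
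$$
\Big\|\sum_{i\in A}\zeta_i\Big\|_{L^8}\le C_k|A|^{1/2}.\tag{A.1}
$$
To see this, color the units with a bounded number of colors so that units of one color are more than $2k+1$ apart. Terms of one color are mutually independent, and Hoeffding's inequality applies.

Second, consider a smooth family indexed by $\varepsilon\in[-\varepsilon_0,\varepsilon_0]$, with total Fisher information $\mathcal I_n(\varepsilon)$ and smooth target $\tau(\varepsilon)$. Let $\Pi$ have a smooth density that vanishes at the endpoints and has finite Fisher information $\mathcal I_\Pi$. The van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies
$$
\sup_\varepsilon\mathbb E_\varepsilon(\tilde\tau-\tau(\varepsilon))^2\ge\frac{(\int\tau'\,d\Pi)^2}{\int\mathcal I_n\,d\Pi+\mathcal I_\Pi}.\tag{A.2}
$$

### Proof of Lemma 1

Passing from structural variables to observables acts unit by unit, so it preserves dependence, homogeneity and overlap.

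Conversely, take an observable law. Set $Y_i(D_i)=Y_i$. For $d\ne D_i$, draw $Y_i(d)$ from the law of $Y_i$ given $D_i=d$, using fresh randomness for each unit. Given either value of $D_i$, the potential outcomes have the product of these two conditional laws, so unconfoundedness holds. The randomization is independent across units and depends only on their marginal laws. It therefore preserves $G_n$-dependence and $r$-homogeneity. ∎

### Proof of Lemma 2

Differentiating $\operatorname{Cov}(f,f')=0$ along any path in the model shows that every score is orthogonal to $\mathcal R(B)$.

Given functions $\sigma_I$ as in (1), define
$$
p_\varepsilon=\sum_{\{I_1,\dots,I_k\}}\varepsilon^k\,\sigma_{I_1}\cdots\sigma_{I_k}\,p_{B\setminus(I_1\cup\dots\cup I_k)},
$$
where the sum is over families of disjoint nonempty connected sets, including the empty family. This function is positive for small $|\varepsilon|$.

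Integrating out a coordinate removes every family that covers it. Hence $p_\varepsilon$ has mass one, and its marginal on $A$ is given by the same formula with $A$ in place of $B$. If $A,A'$ are separated, every connected subset of $A\cup A'$ lies in one of them, and the remaining marginal of $p$ factorizes. So $p_\varepsilon$ is $B$-dependent. Its score is the sum of the functions (1).

It remains to show that any $\phi\in L^2_0(P)$ orthogonal to all functions (1) belongs to $\mathcal R(B)$. The norms of $L^2(P)$ and $L^2(\nu)$ are equivalent. Take the Hoeffding decomposition $\phi=\sum_A\phi_A$ under $\nu$.

Suppose $A$ has connected components $A_1,\dots,A_k$ with $k\ge2$. Let $E_j$ integrate the coordinates in $A_j$ against their law under $P$. Then
$$
\prod_{j=1}^k(\mathrm{id}-E_j)\,\phi_A\in\mathcal R(B).
$$
This holds for products of bounded functions of the components, and extends by linearity and continuity. The displayed function differs from $\phi_A$ only by functions of proper subsets of $A$.

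Removing disconnected sets in decreasing order of size gives
$$
\phi=\rho+c+\sum_{I\text{ connected}}\chi_I,
$$
where $\rho\in\mathcal R(B)$, $c$ is constant, and each $\chi_I$ has $\nu$-integral zero in each coordinate. Suppose some $\chi_I$ is nonzero, and choose such an $I$ maximal by inclusion. The inner product of $\chi_{I'}$ with (1) vanishes unless $I\subset I'$. Orthogonality therefore gives $\int\chi_I\sigma_I\,d\nu=0$ for every $\sigma_I$, a contradiction. Thus $\phi=\rho+c$, and taking means gives $c=0$. ∎

### Proof of Theorem 1

**Step 1: Reduction to blocks.** Fix a cutting rule for $\eta$. Blocks are mutually independent under every $G_n$-dependent law. Call the lowest-numbered unit of a block its *anchor*. Put two blocks in the same *class* if their anchors have the same $k_0$-type, where $k_0=b+\ell+r_0+1$. There are finitely many classes. Blocks in one class, matched by their numbers, have the same graph and the same true law for all $n$.

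Let $\Psi_B=\sum_{i\in B}\psi_i$, and define
$$
V_B=\inf_{\rho\in\mathcal R(B)}\mathbb E(\Psi_B-\rho)^2,\qquad v_\eta=\limsup_n\frac1n\sum_BV_B .
$$
We claim that $v_\eta\to V$ as $\eta\to0$.

For each class, choose a nearly optimal $\rho_B$ that is a finite combination of products of centered cell indicators. Such combinations are dense in $\mathcal R(B)$, because $\|ff'\|_2=\|f\|_2\|f'\|_2$ for functions on separated sets. Assign $\rho_B$ to the anchor. By (A.1), the cut units contribute variance at most $C\eta n$. Hence, for any $a>0$, the $\rho_B$ can be chosen so that
$$
\limsup_n n^{-1/2}\Big\|\sum_i\psi_i-\sum_B\rho_B\Big\|_2\le v_\eta^{1/2}+C\eta^{1/2}+a.\tag{A.3}
$$
In particular, $V^{1/2}\le v_\eta^{1/2}+C\eta^{1/2}$.

Conversely, take any $(\rho_i)$ allowed in (2) for a given $k$. Discard $\rho_i$ when $N(i,k)$ meets $S$, and discard $\psi_i$ when $i\in S$. By (A.1), the discarded terms have variance at most $C_k\eta n$. Each remaining ball lies within one block, so its $\rho_i$ belongs to that block's $\mathcal R(B)$. Thus $v_\eta^{1/2}$ exceeds the square root of the $k$th term in (2) by at most $C_k\eta^{1/2}$. Letting $\eta\to0$ and then $k\to\infty$ proves the claim.

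**Step 2: Lower bound.** Fix $\delta>0$ and a cutting rule. By Lemma 2, the projection of $\Psi_B$ on the tangent space has squared norm $V_B$. For any $a>0$, choose for each class a polynomial submodel whose score $g_B$ satisfies
$$
|\mathbb E[\Psi_Bg_B]-V_B|\le a,\qquad|\mathbb Eg_B^2-V_B|\le a .
$$
Under $Q_\varepsilon$, let the blocks be independent and follow these submodels. Let each cut unit be an independent draw from its true marginal.

This law is $G_n$-dependent. It is also $r$-homogeneous for $r=b+k_0$. Indeed, a $(k+r)$-isomorphism preserves the numbers and classes of all blocks meeting $N(i,k)$, and the marginals of the cut units in that ball.

A ball that avoids $S$ lies in one block. Therefore
$$
d_n(P_n,Q_\varepsilon)\le\sum_k2^{-k}\min(1,C_k\eta)+C_{\eta,a}|\varepsilon|,
$$
which is at most $\delta$ when $\eta$, and then $|\varepsilon|$, are small enough.

Because there are finitely many classes, both $\mathcal I_n(\varepsilon)/n$ and $d\tau(Q_\varepsilon)/d\varepsilon$ are within $a+C_{\eta,a}|\varepsilon|$ of $n^{-1}\sum_BV_B$. Apply (A.2) along a subsequence on which this average tends to $v_\eta$. Then let $\varepsilon_0\to0$ and $a\to0$. The upper limit of the minimax risk is at least $v_\eta$, which is trivially true if $v_\eta=0$. Letting $\eta\to0$ shows that the left side of (4) is at least $V$.

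**Step 3: Expansion of the estimator.** Fix $Q\in\mathbf P_n(r)$ with $r\le s$. Let $Z_i$ be $\hat Z_i$ with $Q$-expectations in place of averages. Put
$$
Z=n^{-1/2}\sum_iZ_i,\quad\Psi=n^{-1/2}\sum_i\psi_i,\quad\Omega=\mathbb E_Q[ZZ^\top],\quad\gamma=\mathbb E_Q[Z\Psi].
$$
The dependency graph gives $\mathbb E_QZ_i=0$. Pairs more than $2s+1$ apart contribute nothing to $\Omega$ or $\gamma$. Below, $C_s$ depends only on $s$, $\Delta$, $h$, $F$ and the partitions.

By homogeneity, each average over a type with $n_c$ units estimates a common expectation. By (A.1), its error has $L^8$ norm at most $C_sn_c^{-1/2}$. Within a type,
$$
\sum(f-\bar f)(f'-\bar f')=\sum(f-\mathbb Ef)(f'-\mathbb Ef')-n_c(\bar f-\mathbb Ef)(\bar f'-\mathbb Ef').
$$
This identity and a second-order expansion of $F$ give
$$
\big\|\sqrt n(\hat\tau_0-\tau(Q))-\Psi\big\|_4+\Big\|n^{-1/2}\sum_i\hat Z_i-Z\Big\|_4\le C_sn^{-1/2}.
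$$

Replacing averages by expectations changes $\hat\Omega$ and $\hat\gamma$ by at most $C_sn^{-1}\sum_cn_c^{1/2}\le C_sn^{-1/2}$ in $L^4$. Their remaining sampling errors obey the same bound by (A.1).

Let $\beta=(\Omega+\lambda_sI)^{-1}\gamma$. Taking the positive semidefinite part is a contraction in Frobenius norm, and both matrix inverses have norm at most $1/\lambda_s$. Hence $|\hat\beta|\le C_s$ and $\|\hat\beta-\beta\|_4\le C_sn^{-1/2}$. Since $\|Z\|_4\le C_s$,
$$
\big\|\sqrt n(\hat\tau-\tau(Q))-(\Psi-\beta^\top Z)\big\|_2\le C_sn^{-1/2}.
$$

Choose $s_n\to\infty$ so slowly that $C_{s_n}n^{-1/2}\to0$. The vector $\beta$ solves a ridge regression, and $\operatorname{Var}_Q\Psi$ is uniformly bounded. Therefore, uniformly over $Q\in\mathbf P_n(r)$,
$$
n\,\mathbb E_Q(\hat\tau-\tau(Q))^2\le\min_{\beta'}\big\{\operatorname{Var}_Q(\Psi-\beta'^\top Z)+\lambda_{s_n}|\beta'|^2\big\}+o(1).\tag{A.4}
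$$
Taking $\beta'=0$ proves (i).

**Step 4: Upper bound.** Take the $\rho_B$ from (A.3), and recenter their factors under $Q$. For large $s$, the $2s$-type of a unit determines whether it is an anchor, and if so the position, numbering and class of its block. The partitions are nested. So $n^{-1/2}\sum_B\rho_B=\beta'^\top Z$ for a vector $\beta'$ whose entries are bounded independently of $s$. Its penalty in (A.4) is $O(1/s_n)$.

The corresponding variance is $1/n$ times a sum of covariances of bounded functions of fixed range. Each covariance, including its centering constants, is Lipschitz in the total variation distance on a ball of fixed radius. The variances under $Q$ and $P_n$ therefore differ by at most $C\,d_n(P_n,Q)$, with $C$ independent of $r$ and $n$.

Combine this with (A.3) and (A.4). Letting $\delta$, $a$ and $\eta$ tend to zero in that order bounds the limiting risk of $\hat\tau$ by $V$. ∎

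### Proof of Theorem 2

(i) Suppose that neither $i$ nor any of its neighbors is the center of an open triad. Then $N(i,1)$ is a clique with no edge leaving it, so $\mathcal R(N(i,k))=\{0\}$. Thus only $o(n)$ of the $\rho_i$ in (2) can be nonzero. Their sum has variance $o(n)$ by (A.1), and $V=V_0$.

(ii) Choose a cutting rule with $(\Delta+1)\eta<\limsup_no_n$. At most $(\Delta+1)\eta n$ units are in or adjacent to $S$. In each block that contains an open triad, select the first one in lexicographic order of its numbers. Blocks have bounded size, so the fraction $\theta_n$ of selected centers satisfies $\theta=\limsup_n\theta_n>0$.

Give every unit an independent fair sign $\zeta_j$ and an independent fair treatment. Fix $a,\kappa\in(0,1)$. For a unit that is not a selected center, set $Y_j(0)=Y_j(1)=\kappa\zeta_j$. For a selected triad $j-i-l$, set
$$
Y_i(1)=-Y_i(0)=\zeta_j\zeta_l\omega_i,
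$$
where $\omega_i$ is an independent sign with mean $a$.

The selected triads and the other units are mutually independent. Within a triad the only separated pair is $\{j\},\{l\}$, and these units are independent. So the law is $G_n$-dependent. It is defined by a local rule, and every pattern in the product of its finite marginal supports has positive probability. Hence Assumption 2 holds.

The scores are $2\zeta_j\zeta_l\omega_i$ at selected centers and $2\kappa(2D_j-1)\zeta_j$ elsewhere. They are uncorrelated, so $V_0\ge4\theta$. Taking $\rho_i=2aY_jY_l/\kappa^2$ at selected centers gives $V\le4(1-a^2)\theta+4\kappa^2$. Now let $a\to1$ and $\kappa\to0$.

(iii) Let $f,f'$ be centered functions on separated sets. No clique meets both sets, so $f$ and $f'$ depend on disjoint collections of shocks. For any function $\phi$ of one shock, one of $f,f'$ is independent of the pair formed by the other and $\phi$. Hence $\mathbb E[\phi ff']=0$. So $\sum_i\psi_i$ is orthogonal to every restriction, and $V=V_0$. ∎

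### Proof of Theorem 3

Use the digits of the date as covariates. When $2^r>2m$, every $(k+r)$-isomorphism preserves differences between adjacent dates and is thus a translation. Hence $\mathbf P_{\mathrm S}\subset\mathbf P_n(r)$. Assumptions 1 and 2 hold, so Theorem 1 gives the upper bound $V$.

Let $V_{\mathrm S}$ be the infimum of long-run variances in the statement. Time-invariant control variates are allowed in (2), apart from a bounded number of terms at the ends of the sample. So $V\le V_{\mathrm S}$. It suffices to prove the lower bound $V_{\mathrm S}$, and we may assume $V_{\mathrm S}>0$.

**Step 1: Notation.** A *word* is a finite string of letters from $\mathcal W$. Let $p(x)$ be the probability that $W_1\cdots W_{|x|}=x$. A *series* is a scalar- or matrix-valued function of words, with product
$$
(ab)(x)=\sum_{yz=x}a(y)b(z).
$$
The symbol $\star$ denotes summation over one letter, so that $a(x\star y)=\sum_wa(xwy)$.

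Remove one letter from $\mathcal W$ to obtain $\mathcal W'$. The values of a series on words over $\mathcal W'\cup\{\star\}$ are its *coordinates*. They determine the series and can be chosen freely, and the product formula holds for them as well. Such a word is *connected* if it begins and ends in $\mathcal W'$ and does not contain $\star^m$.

A nonnegative series is a stationary $m$-dependent law exactly when
$$
p(\emptyset)=1,\qquad p(\star x)=p(x\star)=p(x),\qquad p(x\star^my)=p(x)p(y).\tag{A.5}
$$
The linearized equations are
$$
a(\emptyset)=0,\qquad a(\star x)=a(x\star)=a(x),\qquad a(x\star^my)=a(x)p(y)+p(x)a(y).\tag{A.6}
$$
By induction on length, a solution of (A.6) is determined by its connected coordinates.

Discard shock values of probability zero, and take the last $m$ shocks as a state, with distribution $\pi$. Let $A_w$ be the matrix of probabilities of moving between states while emitting $w$. Let $A$ be the series equal to $A_w$ on single letters and zero elsewhere. Then $p=\pi^\top(I-A)^{-1}\mathbf 1$, and
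$$
\pi^\top A_\star=\pi^\top,\qquad A_\star\mathbf 1=\mathbf 1,\qquad A_\star^m=\mathbf 1\pi^\top.
$$

Suppose the coordinates of a matrix series $\Theta$ vanish outside connected words. Then
$$
\pi^\top(I-A-\varepsilon\Theta)^{-1}\mathbf 1\quad\text{satisfies (A.5) for every }\varepsilon.\tag{A.7}
$$
Indeed, expand the inverse as a sum of products of factors $A$ and $\varepsilon\Theta$. A factor $\Theta$ cannot begin or end at a star, and cannot contain $\star^m$. So leading stars, trailing stars and runs $\star^m$ are covered entirely by factors $A_\star$. The three identities above then give (A.5).

**Step 2: The least favorable direction.** On functions of finitely many observations, let $\langle\cdot,\cdot\rangle$ be the long-run covariance. In the associated Hilbert space, let $\psi^*$ be the residual from projecting $\psi_0$ on the closed span of the restrictions. Then $\langle\psi^*,\psi^*\rangle=\langle\psi^*,\psi_0\rangle=V_{\mathrm S}$. Define
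$$
\dot p(x)=\langle\psi^*,\mathbf 1\{W_1\cdots W_{|x|}=x\}\rangle .
$$
Shift invariance and orthogonality to the restrictions show that $\dot p$ solves (A.6). Also,
$$
\sum_w\psi_0(w)\dot p(w)=V_{\mathrm S},\qquad\sum_{|x|=k}\frac{\dot p(x)^2}{p(x)}\le(k+m)V_{\mathrm S}.\tag{A.8}
$$
For the inequality, let $f=\dot p/p$ on words of length $k$, a mean-zero function. Its translates by multiples of $k+m$ are independent. The triangle inequality over residue classes gives $\langle f,f\rangle\le(k+m)\mathbb Ef^2$. Since $\mathbb Ef^2=\langle\psi^*,f\rangle$, the Cauchy–Schwarz inequality gives (A.8).

**Step 3: A norm on series.** Fix $\eta\in(0,1)$ and put $q=1-\eta$. Define
$$
\|a\|^2=\sum_xq^{|x|}\,|a(x)|^2/p(x),
$$
summing over words on $\mathcal W$. The initial state affects only the next $m$ letters, and $K$ is positive. So the probability of a word $z$ given any initial state is within a constant factor of $p(z)$, and
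$$
C^{-1}p(y)p(z)\le p(yz)\le Cp(y)p(z).\tag{A.9}
$$
Consequently the following operations are bounded in this norm:

- (a) multiplication on either side by a series $a$ with $|a|\le Cp$, including any finitely supported series;
- (b) replacing $a$ by $x\mapsto a(vxv')$, for fixed words $v,v'$;
- (c) setting coordinates to zero by a rule that examines only the first and last $m+1$ symbols.

For (a), let $a_k$ be the part of $a$ on words of length $k$. By (A.9), $\|a_kb\|\le C\|a_k\|\|b\|\le Cq^{k/2}\|b\|$, which is summable in $k$. Statement (b) follows from $p(vxv')\le p(x)$. On long words, operation (c) is a fixed linear map on the first and last $m+1$ letters. By (A.9), changing those letters changes $p(x)$ by a bounded factor.

**Step 4: Representation of $\dot p$.** We show that
$$
\dot p=\pi^\top(I-A)^{-1}\Theta(I-A)^{-1}\mathbf 1\tag{A.10}
$$
for a series $\Theta$ that is supported on connected words and has finite norm.

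The infinite matrix $[p(yz)]_{y,z}$ has finite rank. Choose words $v_i$ indexing a basis of its rows and words $v'_j$ indexing a basis of its columns, with $v_1=v'_1=\emptyset$. Define
$$
M(x)=[p(v_ixv'_j)]_{ij},\qquad\dot M(x)=[\dot p(v_ixv'_j)]_{ij},\qquad H=M(\emptyset).
$$
The matrix $H$ is invertible, and $\dot M$ has finite norm by (A.8) and (b). Let $\mathbf e$ be the first unit vector. The rank condition and (A.6) give
$$
M(yz)=M(y)H^{-1}M(z),\qquad
\dot M(y\star^mz)=\dot M(y)\mathbf e\mathbf e^\top M(z)+M(y)\mathbf e\mathbf e^\top\dot M(z).\tag{A.11}
$$

Define two finitely supported series by their nonzero coordinates. For $w\in\mathcal W'$ and $0\le j<m$, put
$$
J(w\star^j)=M(w\star^j)H^{-1},\qquad J'(\star^jw)=H^{-1}M(\star^jw).
$$
Let $\dot M^\circ$ retain the coordinates of $\dot M$ on words that begin and end in $\mathcal W'$, and let
$$
\Xi=(I-J)\dot M^\circ(I-J').
$$
This series has finite norm by (a) and (c). Write a superscript $c$ for restriction to connected coordinates, and put $\Gamma=\Xi^c$.

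Restriction to connected coordinates need not be a bounded operation, so we check directly that $\Gamma$ has finite norm. Consider a word that begins and ends in $\mathcal W'$ and contains $\star^m$. Suppose its first and last gaps between letters of $\mathcal W'$ are shorter than $m$. It has the form $\alpha z\beta$, where $\alpha=w\star^j$, $\beta=\star^{j'}w'$, and $z$ begins and ends in $\mathcal W'$ and contains $\star^m$. Then
$$
\begin{aligned}
\Xi(\alpha z\beta)={}&\dot M(\alpha z\beta)-M(\alpha)H^{-1}\dot M(z\beta)\\
&-\dot M(\alpha z)H^{-1}M(\beta)+M(\alpha)H^{-1}\dot M(z)H^{-1}M(\beta).
\end{aligned}
$$
Write $z=y\star^my'$ and use the second identity in (A.11). The right side becomes
$$
\begin{aligned}
&[\dot M(\alpha y)-M(\alpha)H^{-1}\dot M(y)]\,\mathbf e\mathbf e^\top\,[M(y'\beta)-M(y')H^{-1}M(\beta)]\\
&\quad+[M(\alpha y)-M(\alpha)H^{-1}M(y)]\,\mathbf e\mathbf e^\top\,[\dot M(y'\beta)-\dot M(y')H^{-1}M(\beta)].
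\end{aligned}
$$
Both terms vanish by the first identity in (A.11). So $\Gamma$ is obtained from $\Xi$ just by deleting words whose first or last gap has length at least $m$. This is an operation of type (c), and $\|\Gamma\|<\infty$.

For a word that begins and ends in $\mathcal W'$, attaching $w\star^j$ on the left or $\star^jw$ on the right, with $j<m$, does not change whether it is connected. Hence $\Gamma=(I-J)\dot M^c(I-J')$. It follows that
$$
(MH^{-1}\Gamma H^{-1}M)^c=(I-J)^{-1}\Gamma(I-J')^{-1}=\dot M^c .
$$
For the first equality, note that in a connected word the part preceding a connected subword splits uniquely into pieces $w\star^j$. The part following it splits uniquely into pieces $\star^jw$. Now apply (A.11).

Write $M=\Lambda(I-A)^{-1}\Lambda'$. Here $\Lambda$ has rows $\pi^\top A_{v_i}$, $\Lambda'$ has columns $A_{v'_j}\mathbf 1$, and $A_v$ is the product of the matrices along $v$. Set
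$$
\Theta=\Lambda'H^{-1}\Gamma H^{-1}\Lambda .
$$
The right side of (A.10) is then $\mathbf e^\top MH^{-1}\Gamma H^{-1}M\mathbf e$, which agrees with $\dot p$ on connected words. It solves (A.6), by differentiating (A.7). This proves (A.10).

**Step 5: An exact submodel.** For $L\ge1$, let $\Theta_L$ be the restriction of $\Theta$ to words of length at most $L$. Define
$$
p_\varepsilon=\pi^\top(I-A-\varepsilon\Theta_L)^{-1}\mathbf 1,\qquad\dot p_L=\partial_\varepsilon p_\varepsilon|_{\varepsilon=0}.
$$
By (a) and (A.10), $\|\dot p_L-\dot p\|\to0$ as $L\to\infty$. Also, $\dot p_L=\dot p$ on single letters. By (A.7), $p_\varepsilon$ satisfies (A.5).

We claim that, for fixed $L$, small $|\varepsilon|$ and every word $x$ over $\mathcal W$ of length $k$,
$$
(1-C|\varepsilon|)^k\le\frac{p_\varepsilon(x)}{p(x)}\le(1+C|\varepsilon|)^k,\qquad
|\partial_\varepsilon p_\varepsilon(x)|\le Ck(1+C|\varepsilon|)^kp(x).\tag{A.12}
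$$

For the first pair of bounds, write $p_\varepsilon(x)=f_k\mathbf 1$, where $f_0=\pi^\top$ and
$$
f_l=f_{l-1}A_{x_l}+\varepsilon\sum_{j=1}^{\min(l,L)}f_{l-j}\Theta_L(x_{l-j+1}\cdots x_l).
$$
Put $g_l=f_{l-1}A_{x_l}$. We show by induction that $|f_l-g_l|\le C|\varepsilon|g_l$ entrywise, with $C|\varepsilon|\le1/2$. Suppose this holds before step $l$.

Every product of $m$ matrices $A_w$ has entries bounded away from zero. The vector $g_l$ is within a factor $2^m$ of $f_{l-m}A_{x_{l-m+1}}\cdots A_{x_l}$, or of $\pi^\top A_{x_1}\cdots A_{x_l}$ if $l<m$. So each entry of $g_l$ is at least a fixed positive multiple of $g_l\mathbf 1$. Row sums of $A_w$ are at least $\min K$, which gives $f_{l-j}\mathbf 1\le(2/\min K)^jg_l\mathbf 1$. The perturbation in the recursion is therefore at most $C|\varepsilon|g_l$ entrywise, with $C$ independent of $l$ and $x$. This completes the induction, and the first pair of bounds follows.

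For the derivative bound, expand $p_\varepsilon(x)$ over placements of $j\ge1$ disjoint factors $\Theta_L$. There are at most $\binom kjL^j$ placements. By (A.9), each contributes at most $C^jp(x)$ in absolute value to the coefficient of $\varepsilon^j$. Differentiating and summing proves (A.12).

Thus $p_\varepsilon$ is a stationary $m$-dependent law for small $|\varepsilon|$. Let $I_k(\varepsilon)$ be its Fisher information in $k$ consecutive observations. By (A.12) and dominated convergence,
$$
\sum_kq^kI_k(\varepsilon)\to\|\dot p_L\|^2\qquad\text{as }\varepsilon\to0.\tag{A.13}
$$

**Step 6: Lower bound.** Draw a series from $p_\varepsilon$, and mark each date independently with probability $\eta$. A mark at $t$ erases dates $t,\dots,t+m-1$. Replace erased observations by independent draws from the marginal of $P$. Call the resulting law $Q_\varepsilon$.

This law belongs to $\mathbf P_{\mathrm S}$. Given $\delta$, we have $d_n(P,Q_\varepsilon)\le\delta$ for all $n$ if $\eta$ is small and, for each $L$, $|\varepsilon|$ is small enough. The one-date marginal of $Q_0$ equals that of $P$, and a date is unerased with probability $q^m$. By (A.8), the derivative of $\tau(Q_\varepsilon)$ at zero is $q^mV_{\mathrm S}$.

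Revealing the marks can only increase the Fisher information. Given the marks, maximal unerased stretches are independent, because at least $m$ dates lie between them. The expected number of such stretches of length $k$ in the sample is at most $n\eta^2q^{k+m-1}+2q^k$. Hence
$$
\mathcal I_n(\varepsilon)\le(n\eta^2q^{m-1}+2)\sum_kq^kI_k(\varepsilon).
$$

Apply (A.2) and (A.13), letting $n\to\infty$, then $\varepsilon_0\to0$, and then $L\to\infty$. The lower limit of the minimax risk is at least
$$
\frac{q^{2m}V_{\mathrm S}^2}{\eta^2q^{m-1}\|\dot p\|^2}.
$$
By (A.8), the denominator is at most $V_{\mathrm S}\,\eta^2\sum_{k\ge1}(k+m)q^{k+m-1}\le V_{\mathrm S}$. The lower limit is therefore at least $q^{2m}V_{\mathrm S}$. Letting $\eta\to0$ completes the proof. ∎
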